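# Score Geometry from Ball Moments: A Short Proof of the Tilted-Gaussian Limit

Claude

*Autonomous unpublished manuscript*

**Abstract.** At a point of positive density on a data manifold, the Jacobian of the Gaussian denoiser approaches the tangent projector as the noise vanishes. Herter showed that at a zero of finite order $m$ the limit is instead the covariance of a polynomially tilted Gaussian, with tangent range, trace $k+m$, and an $O(\sigma^2)$ remainder. We give a simpler proof of the full theorem, including the expansion of the denoiser and the convergence statement for $C^1$ manifolds. A Gaussian window is exactly an average of indicators of balls. It therefore suffices to compare moments over an ambient ball with polynomial integrals over the tangent disc of the same radius. One elementary comparison covers the mass, the mean, and the second moment under both sets of hypotheses. Because it holds at every radius, it can be averaged directly, with no expansion of the kernel and no Gaussian tail estimate. The same argument applies to other radial windows, including that of local principal component analysis.

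## 1 Introduction

The derivative of a denoiser is often used to estimate the tangent space of a $k$-dimensional data manifold $\mathcal M\subset\mathbb R^d$. Herter [7, Theorem 4.2] determined what this derivative measures where the data density vanishes to order $m$. Its small-noise limit has the tangent space as its range, but its eigenvalues depend on the leading Taylor polynomial of the density and sum to $k+m$.

The proof in [7] uses Laplace's method. It cuts the integral down to a chart, rescales, expands the curved Gaussian kernel, and dominates the remainders on a growing domain. It then computes the normalizer, two components of the mean, and three blocks of the second moment.

We avoid these steps by writing the kernel as

$$
e^{-\|x\|^2/(2\sigma^2)}=\mathbb P(\|x\|<\sigma R),\qquad\text{where }\ \mathbb P(R>t)=e^{-t^2/2}\ \text{ for } t\ge0. \tag{1}
$$

This reduces the problem to moments over a ball of radius $r$. For small $r$, the part of a smooth manifold inside the ball projects onto all but an $O(r^2)$ fraction of the tangent disc, and odd polynomials integrate to zero over that disc. For all other $r$, the resulting error bound is automatic because the total mass is one. Setting $r=\sigma R$ and taking expectations gives the theorem.

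> **Why no tail estimate is needed**
>
> An error bound $Kr^s$ that holds for every ball gives the bound $K\,\mathbb E[R^s]\,\sigma^s$ for the Gaussian window. The kernel enters the error only through a moment of $R$.

## 2 Related work

**Denoisers at small noise.** The link between scores and posterior moments is Tweedie's identity and its derivative [5, 11]. The theorem proved here is due to Herter [7], whose proof is the only one of the full statement that we know. We retain its graph chart, its use of parity, and its short arguments that $m$ is even and that the limit is nondegenerate. Brosse and Dalalyan [4] obtain two-term expansions near boundaries and corners by localizing and expanding the exponent, under a positive lower bound on the density at the base points.

**Homogeneous tangent measures.** Zhao and Ni [12] assume that a rescaled measure converges to a homogeneous one in Gaussian-weighted moments. They compute the limiting score Hessian and relate its trace to the degree of homogeneity. Their formula contains the value of the limit below and its trace. They prove a convergence rate for planar branches with positive densities, a class that excludes the zeros considered here.

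**Moments over balls.** Small-ball moments are standard in local principal component analysis (PCA). Álvarez-Vizoso et al. [1] expand the volume, barycenter, and covariance of a submanifold inside balls and cylinders. Arias-Castro et al. [2] compare the covariance of a small patch with that of its tangent projection, and Malik et al. [10] gain an order in local covariance expansions by symmetry. Lemma B.1 is an estimate of this kind for a vanishing density. Leung et al. [8] show that Gaussian and uniform-ball smoothing both recover intrinsic dimension.

**Averaging over level sets.** Equation 1 is the layer-cake representation [9, Theorem 1.13]. Deducing the asymptotics of a Laplace integral from integrals over level or sublevel sets is classical [3, 6]. Our contribution is to use this device to reduce all of the asymptotic claims in Herter's theorem to one ball estimate. The proof does not depend on any of the cited results.

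## 3 Setup and exact moment identities

We follow the notation of [7]. The set $\mathcal M\subset\mathbb R^d$ is an embedded $k$-dimensional manifold without boundary, with $1\le k<d$. The probability measure $\mu$ has density $\rho\ge0$ with respect to Riemannian volume on $\mathcal M$. We assume neither compactness nor finite moments. The smoothed density, the denoiser, and its Jacobian are

$$
p_\sigma(y)=(2\pi\sigma^2)^{-d/2}\int e^{-\|y-x\|^2/(2\sigma^2)}\mu(dx),\qquad
D_\sigma(y)=y+\sigma^2\nabla\log p_\sigma(y),\qquad H_\sigma=\nabla D_\sigma .
$$

Matrices carry the operator norm. Write $x^{\otimes0}=1$, $x^{\otimes1}=x$, and $x^{\otimes2}=xx^\top$, so that $\|x^{\otimes j}\|=\|x\|^j$. Fix $p\in\mathcal M$ and set

$$
N_j=\int (x-p)^{\otimes j}\,e^{-\|x-p\|^2/(2\sigma^2)}\mu(dx),\qquad j=0,1,2. \tag{2}
$$

**Proposition 3.1 (Tweedie identities).** *For every $\sigma>0$,*

$$
D_\sigma(p)=p+\frac{N_1}{N_0},\qquad
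H_\sigma(p)=\frac{N_2}{\sigma^2N_0}-\Big(\frac{N_1}{\sigma N_0}\Big)^{\otimes2}. \tag{3}
$$

Appendix A gives the calculation.

## 4 Finite-type points

Let the columns of $U_p$ be an orthonormal basis of $T_p\mathcal M$. Near $p$, the manifold is a graph over its tangent space:

$$
F(z)=p+U_pz+g(z),\qquad g(z)\perp T_p\mathcal M,\qquad g(0)=0,\quad Dg(0)=0 .
$$

In this chart $\mu$ has Lebesgue density $a=(\rho\circ F)\sqrt{\det(DF^\top DF)}$. We denote the second fundamental form at $p$ by $\Pi_p$.

**Definition 4.1 (Weak and strong hypotheses).** Let $q_m$ be a nonzero homogeneous polynomial of degree $m\ge0$ on $\mathbb R^k$. We consider two conditions as $z\to0$.

- **(W)** $\mathcal M$ is $C^1$ near $p$, with $g(z)=o(\|z\|)$ and $a(z)=q_m(z)+o(\|z\|^m)$.
- **(S)** $\mathcal M$ is $C^3$ near $p$, with $g(z)=\frac12\Pi_p[z,z]+O(\|z\|^3)$ and $a(z)=q_m(z)+q_{m+1}(z)+O(\|z\|^{m+2})$, where $q_{m+1}$ is a homogeneous polynomial of degree $m+1$, possibly zero.

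Condition (S) implies (W). Under either one, $q_m(u)=\lim_{t\downarrow0}t^{-m}a(tu)\ge0$. A nonzero nonnegative function cannot be odd, so $m$ is even. Moreover, $q_m$ is positive on a nonempty open set. Thus $\mathbb E[q_m(Z)]>0$ for $Z\sim\mathcal N(0,I_k)$, and we may define

$$
C_{q_m}=\frac{\mathbb E[ZZ^\top q_m(Z)]}{\mathbb E[q_m(Z)]},\qquad\text{and under (S),}\qquad
b_{p,q}=\frac{\mathbb E\big[q_{m+1}(Z)\,U_pZ+\frac12q_m(Z)\,\Pi_p[Z,Z]\big]}{\mathbb E[q_m(Z)]}. \tag{4}
$$

**Theorem 4.2 (Tilted-Gaussian limit; Herter [7]).** *Under (W), $m$ is even, $q_m\ge0$, and $H_\sigma(p)\to U_pC_{q_m}U_p^\top$ as $\sigma\downarrow0$. The limit satisfies*

$$
C_{q_m}\succ0,\qquad \operatorname{range}(U_pC_{q_m}U_p^\top)=T_p\mathcal M,\qquad \operatorname{tr}C_{q_m}=k+m. \tag{5}
$$

*Under (S), in addition,*

$$
D_\sigma(p)=p+\sigma^2b_{p,q}+O(\sigma^3),\qquad H_\sigma(p)=U_pC_{q_m}U_p^\top+O(\sigma^2). \tag{6}
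$$

Appendix B compares a ball with a tangent disc, and Appendix C averages that comparison to prove the theorem. Table 1 shows which parts of the original argument are replaced.

**Table 1** *Steps of the original proof and their counterparts here.*

| Step in [7] | Counterpart |
|---|---|
| Exponential bounds outside the chart and on an intermediate annulus (Appendix C) | The total mass is one |
| Expansion of the curved kernel and domination of rescaled remainders (Appendix C) | The volume of a thin shell, and equation 1 |
| Normalizer, two mean components, and three second-moment blocks (Appendices C, D.2, D.3) | One product expansion, equation 8 |
| Separate convergence argument under (W) (Appendix D.6) | The same expansion, with $o(1)$ for $O(r^2)$ |
| Divergence theorem and Euler's identity (Appendix D.4) | The derivative of $\sigma^{k+m}$ |

### 4.1 Other radial windows

The ball comparison does not involve the Gaussian, so the law of $R$ can be changed.

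**Corollary 4.3 (Radial windows).** *Assume (S). Let $R>0$ be any random variable with $\mathbb E[R^{k+m+4}]<\infty$. Replace the kernel in equation 2 by $\mathbb P(\|x-p\|<\sigma R)$, and define $D^R_\sigma(p)$ and $H^R_\sigma(p)$ by equation 3. Then*

$$
D^R_\sigma(p)=p+c_R\,\sigma^2b_{p,q}+O(\sigma^3),\qquad H^R_\sigma(p)=c_R\,U_pC_{q_m}U_p^\top+O(\sigma^2),
$$

*where*

$$
c_R=\frac{\mathbb E[R^{k+m+2}]}{(k+m+2)\,\mathbb E[R^{k+m}]}.
$$

Appendix D computes the constant. The choice $R\equiv1$ is local PCA in a ball, whose normalized covariance therefore tends to $U_pC_{q_m}U_p^\top/(k+m+2)$.

## 5 Limitations and scope

The cancellation of odd terms requires a window centered at $p$. The density-floor, moving-query, and optimization results of [7] are separate statements and are not reproved here. As in the original theorem, the estimates are pointwise, with constants that depend on $\mu$ and $p$.

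## 6 Conclusion

The shape of the tilted-Gaussian limit and its second-order remainder are already present in the moments of $\mu$ over small balls. Gaussian smoothing averages those moments over the radius, which multiplies the limit by a scalar and preserves the order of the error.

## A Exact moment identities

The Gaussian kernel has bounded derivatives of every order and $\mu$ is finite, so we may differentiate under the integral. With $c=(2\pi\sigma^2)^{-d/2}$,

$$
p_\sigma(p)=cN_0,\qquad \nabla p_\sigma(p)=c\,\sigma^{-2}N_1,\qquad \nabla^2p_\sigma(p)=c\,(\sigma^{-4}N_2-\sigma^{-2}N_0I_d).
$$

Substituting into $D_\sigma(y)=y+\sigma^2\nabla p_\sigma/p_\sigma$ and $H_\sigma=I_d+\sigma^2\{\nabla^2p_\sigma/p_\sigma-(\nabla p_\sigma/p_\sigma)^{\otimes2}\}$ proves Proposition 3.1. $\square$

## B A ball comparison at every radius

Choose orthonormal coordinates with origin $p$ whose first $k$ axes are the columns of $U_p$, and identify $z$ with $U_pz$. Then $F(z)=z+g(z)$. Put $n=k+m$ and define the homogeneous polynomials

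$$
h_0=q_m,\qquad
h_1=\begin{cases}q_{m+1}\,z+\frac12q_m\,\Pi_p[z,z]&\text{in case (S)},\\[2pt] 0&\text{in case (W)},\end{cases}\qquad
h_2=q_m\,zz^\top .
$$

We treat the two cases together. The symbol $\varepsilon(t)$ stands for any scalar, vector, or matrix that is $O(t^2)$ in case (S) and $o(1)$ in case (W), as $t\downarrow0$. Its value may change between occurrences.

**Lemma B.1 (Ball against disc).** *For $j=0,1,2$ and $r>0$, define $\Delta_j(r)$ by*

$$
\int_{\|x\|<r}x^{\otimes j}\,\mu(dx)=\int_{\|z\|<r}h_j(z)\,dz+r^{n+j}\Delta_j(r). \tag{7}
$$

*In case (S), there is a constant $K$ such that $\|\Delta_j(r)\|\le Kr^2$ for all $r>0$. In case (W), $\Delta_j$ is bounded on $(0,\infty)$ and tends to zero as $r\downarrow0$.*

*Proof.* Let $r$ be small. Since $\mathcal M$ is embedded, its intersection with the ball lies in the chart. The left side of equation 7 is then the integral of $aF^{\otimes j}$ over the region

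$$
\{z:\|z\|^2+\|g(z)\|^2<r^2\}.
$$

We have $\sup_{\|z\|<r}\|g(z)\|^2=r^2\varepsilon(r)$, so this region lies between the centered discs of radii $r(1-\varepsilon(r))$ and $r$. The shell between them has volume $r^k\varepsilon(r)$, and the integrand is $O(r^{m+j})$ there. Integrating over the whole disc $\|z\|<r$ instead therefore changes the integral by $r^{n+j}\varepsilon(r)$.

Uniformly on that disc,

$$
aF^{\otimes j}=h_j+(\text{an odd polynomial})+r^{m+j}\varepsilon(r). \tag{8}
$$

To see this, multiply the expansions of $a$ and $F$ in Definition 4.1. Up to an error $r^{m+j}\varepsilon(r)$, the product is $q_mz^{\otimes j}$ plus, in case (S), a homogeneous correction of degree $m+j+1$. Recall that $m$ is even. For $j=0,2$, the leading term is $h_j$ and the correction is odd. For $j=1$, the leading term is odd and the correction is $h_1$.

Odd polynomials integrate to zero over the disc, so $\Delta_j(r)=\varepsilon(r)$. This proves the assertions on some interval $0<r\le r_0$.

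For $r\ge r_0$, divide equation 7 by $r^{n+j}$. The left side has norm at most $r_0^{-n}$ because $\mu$ has mass one. By homogeneity, the term containing $h_j$ is a constant, except that it is a constant times $r$ when $j=1$ in case (S). Hence $\Delta_j$ is bounded in case (W). In case (S) it is $O(1+r)$, which is $O(r^2)$ on $[r_0,\infty)$. $\square$

## C Proof of the tilted-Gaussian limit

Section 4 established that $m$ is even and $q_m\ge0$.

### C.1 Denoiser and Jacobian

Set $r=\sigma R$ in equation 7, with $R$ as in equation 1, and take expectations. Polynomials times a Gaussian are absolutely integrable against both $\mu$ and $dz$, so Fubini's theorem gives the exact identity

$$
N_j=\int_{\mathbb R^k}h_j(z)\,e^{-\|z\|^2/(2\sigma^2)}dz+\sigma^{n+j}\,\mathbb E\big[R^{n+j}\Delta_j(\sigma R)\big]. \tag{9}
$$

The last expectation is $\varepsilon(\sigma)$ by Lemma B.1. In case (S) its norm is at most $K\sigma^2\,\mathbb E[R^{n+j+2}]$. In case (W) it tends to zero by dominated convergence, since $\Delta_j$ is bounded.

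Let $\mathcal Z=(2\pi)^{k/2}\,\mathbb E[q_m(Z)]>0$, and let $b=b_{p,q}$ in case (S) and $b=0$ in case (W). The integral in equation 9 equals $(2\pi\sigma^2)^{k/2}\,\mathbb E[h_j(\sigma Z)]$. By homogeneity and equation 4,

$$
N_0=\mathcal Z\sigma^{n}\big(1+\varepsilon(\sigma)\big),\qquad
N_1=\mathcal Z\sigma^{n+1}\big(\sigma b+\varepsilon(\sigma)\big),\qquad
N_2=\mathcal Z\sigma^{n+2}\big(U_pC_{q_m}U_p^\top+\varepsilon(\sigma)\big).
$$

In particular, $(N_1/(\sigma N_0))^{\otimes2}=\varepsilon(\sigma)$. Equation 3 now gives

$$
D_\sigma(p)=p+\sigma^2b+\sigma\,\varepsilon(\sigma),\qquad H_\sigma(p)=U_pC_{q_m}U_p^\top+\varepsilon(\sigma).
$$

This is equation 6 in case (S), and it gives the asserted convergence in case (W).

### C.2 Range and trace

For $v\ne0$, the polynomial $(v^\top z)^2q_m(z)$ is nonnegative and not identically zero, so its Gaussian expectation is positive. Thus $C_{q_m}\succ0$, and $U_pC_{q_m}U_p^\top$ has the same range as $U_p$, namely $T_p\mathcal M$.

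Finally, the integral used above for $j=0$ is

$$
\int_{\mathbb R^k}q_m(z)\,e^{-\|z\|^2/(2\sigma^2)}dz=\mathcal Z\sigma^{k+m}.
$$

Differentiating at $\sigma=1$ inserts the factor $\|z\|^2$ on the left and gives $\mathcal Z\operatorname{tr}C_{q_m}=(k+m)\mathcal Z$. This proves equation 5 and completes the proof of Theorem 4.2. $\square$

## D Other radial windows

Let $R$ be as in Corollary 4.3. Averaging equation 7 at $r=\sigma R$ shows that the corresponding moments are

$$
N_j=\sigma^{s_j}\,\mathbb E[R^{s_j}]\int_{\|z\|<1}h_j(z)\,dz+O(\sigma^{n+j+2}),\qquad s_0=n,\quad s_1=s_2=n+2 .
$$

The assumption $\mathbb E[R^{n+4}]<\infty$ justifies both Fubini's theorem and the remainder. Substitution into equation 3 gives expansions with the same error orders as in Appendix C.1. Both leading coefficients depend on $R$ only through the factor $\mathbb E[R^{n+2}]/\mathbb E[R^n]$. For the Gaussian window, $\mathbb E[R^s]=2^{s/2}\,\Gamma(1+s/2)$, so this factor equals $n+2$. Comparison with Theorem 4.2 gives the constant $c_R$. $\square$
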